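# Exact label thresholds for active learning with variable selection in sparse logistic models with a Gaussian pool

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are expensive, a learner can choose which subjects to label while it decides which variables to keep. Wang, Kwon and Chang merged these two tasks for a logistic classifier, with the aim of finding the effective variables eventually. We determine how early they can be found. The pool has $p$ independent standard normal covariates, a fixed number of which have fixed nonzero coefficients, and $p\to\infty$. Its size $T$ satisfies $T/\log p\to\infty$ and $\log T=p^{o(1)}$. We show that the effective variables fall into groups with explicit thresholds $t_1<\dots<t_r$. With $t\log p$ labels and $t<t_i$, no procedure can place a variable of the $i$th group in a list of $p^{o(1)}$ candidates, except with vanishing probability. One procedure attains all the thresholds without knowing the coefficients. It combines an exhaustive penalized likelihood search with uncertainty sampling on the variables selected so far. It follows that the best attainable area under the ROC curve is asymptotically a step function of $t$. When one class becomes rare, the cost of finding all effective variables is governed by the strongest variable under active learning, and by the weakest under random sampling.

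## 1 Introduction

A large data set often records many variables on many subjects, but not the class label that a particular study needs. The labels must then be obtained one at a time. If only a few variables affect the class, these labels have to reveal which variables they are. A good choice of subjects should speed up this search, but choosing subjects well requires knowing which variables matter.

Wang, Kwon and Chang (2019) treated the two tasks together in a logistic model. At each stage they drop variables with the adaptive shrinkage estimate of Wang and Chang (2013). They use the reduced model to choose a subject, by a D-criterion followed by uncertainty sampling (Lewis and Gale, 1994). They stop when the longest axis of a confidence ellipsoid is at most $2d$. Their theory fixes the number $p$ of variables, starts from at least $p$ labels, and lets $d\to0$. It does not say how many labels the search for variables requires, or how much of this cost subject selection can remove.

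For randomly sampled subjects and large $p$, sharp thresholds are known in terms of conditional mutual information (Malyutov, 1978; Jin, Kim and Rao, 2011; Scarlett and Cevher, 2017). For adaptive designs, Arias-Castro, Candès and Davenport (2013) gave lower bounds for freely chosen linear measurements under a norm constraint. Aksoylar and Saligrama (2014) gave a general bound in terms of the information in the design actually used. That bound does not determine how much information can be obtained from a given pool. Diakonikolas, Kane and Ma (2024) proved a lower bound for Gaussian pools, up to logarithmic factors, for dense noiseless halfspaces with a rare class. We borrow their idea of controlling all small subsets of the pool at once.

In the other direction, Zhang (2018) bounded the order of the label cost of learning sparse halfspaces. Mussmann and Dasgupta (2022) found that, in fixed dimension, active learning improves the constant in the excess error of logistic regression but not its rate. Ţifrea, Clarysse and Yang (2023) showed that uncertainty sampling can be worse than random sampling in high dimension.

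Here we find the exact first-order cost of each effective variable, for independent normal covariates, fixed sparsity and coefficients, and pools of size up to $\exp(p^{o(1)})$. A learner cannot steer a variable that it has not yet found, even after inspecting the whole pool. Once it finds some variables, it can use them to keep the class probability near $1/2$, and this speeds up the search for the others. The variables are therefore found in stages. We show that no procedure reaches any stage sooner than uncertainty sampling on the selected variables does.

Section 2 defines the thresholds and states the lower bound. Section 3 gives a procedure that attains them and treats the area under the ROC curve (AUC). Section 4 compares the thresholds with that of random sampling, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Method

### 2.1 The model and the information in a label

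Let $\mu(u)=e^u/(1+e^u)$ and $[s]=\{1,\dots,s\}$, and let $Z$ denote a standard normal variable. The pool is a $T\times p$ matrix $X$, and the effective variables are the columns $J=(J_1,\dots,J_s)$. Given $X$ and $J$, the labels are independent with
$$
P(Y_i=1\mid X,J)=\mu\Big(b_0+\sum_{k=1}^s b_kX_{iJ_k}\Big). \tag{1}
$$
We write $\beta_0\in R^{p+1}$ for the full coefficient vector, and $J(A)=\{J_k:k\in A\}$ for $A\subseteq[s]$. Unless stated otherwise, limits are taken as $p\to\infty$ under the following conditions.

*(C1)* The integer $s\ge1$, the intercept $b_0$ and the slopes, ordered so that $|b_1|\ge\dots\ge|b_s|>0$, do not depend on $p$. The entries of $X$ are independent $N(0,1)$ variables. The tuple $J$ is independent of $X$ and uniform over $s$-tuples of distinct columns.

*(C2)* $T/\log p\to\infty$ and $\log T=p^{o(1)}$.

A *procedure* sees all of $X$. At stage $n$ it chooses an unlabeled subject $i_n$, as a possibly randomized function of $X$ and the earlier labels, and observes $y_n=Y_{i_n}$. A procedure that first permutes the columns at random performs equally well for every $J$, so averaging over $J$ is equivalent to a minimax formulation.

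If normal covariates contributing variance $v$ to the linear predictor are omitted, the link becomes
$$
\mu_v(u)=E\mu(u+\sqrt v Z).
$$
Put $v(A)=\sum_{k\in A}b_k^2$, $A^c=[s]\setminus A$ and $h(q)=-q\log q-(1-q)\log(1-q)$. For $K\subseteq A\subseteq A'\subseteq[s]$, define
$$
H_K(A;c)=E\,h\Big(\mu_{v(A^c)}\big(c+\sqrt{v(A\setminus K)}\,Z\big)\Big),\qquad I_K(A,A';c)=H_K(A;c)-H_K(A';c).
$$
Suppose that the intercept and the variables in $K$ contribute the offset $c$, and that the other variables are random. Then $I_K(A,A';c)$ is the mutual information between the label and the variables in $A'\setminus A$, given those in $A$.

When $c$ is omitted from the notation, we take $c=b_0$ if $K=\emptyset$, and $c=0$ otherwise. The second choice corresponds to uncertainty sampling on $K$ with target probability $1/2$.

**Lemma 1.** *Let $K\subseteq A\subsetneq A'\subseteq[s]$.*

*(i) $0<I_K(A,A';c)<I_K(A,A';0)$ for every $c\ne0$.*

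*(ii) If $K\subsetneq K'\subseteq A$, then $I_K(A,A')<I_{K'}(A,A')$.*

*(iii) For all sets $B,B'\subseteq[s]$ containing $K$, $I_K(B\cap B',B')\le I_K(B,B\cup B')$.*

(The proof is in the Appendix.) By (i), the same offset is best for every group of unknown variables, so the learner never has to trade one group against another.

### 2.2 Identification thresholds and the lower bound

Set $t_0=0$ and $K_0=\emptyset$. Suppose that $t_l$ and $K_l$ have been defined for $l<i$, and that $K_{i-1}\ne[s]$. For $t\ge t_{i-1}$ and $K_{i-1}\subseteq A\subseteq A'$, define the accumulated information
$$
G_i(t;A,A')=\sum_{l=1}^{i-1}(t_l-t_{l-1})I_{K_{l-1}}(A,A')+(t-t_{i-1})I_{K_{i-1}}(A,A').
$$
Let $t_i$ be the smallest $t\ge t_{i-1}$ such that
$$
G_i(t;K_{i-1},A)\ge|A\setminus K_{i-1}|\quad\text{for some }A\supsetneq K_{i-1}, \tag{2}
$$
and let $K_i$ be the largest set $A$ satisfying (2) at $t=t_i$. The recursion ends when $K_r=[s]$. We put $\tau=t_r$ and $t_{r+1}=\infty$.

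To see that this is well defined, let $\Gamma_t(A)=G_i(t;K_{i-1},A)-|A\setminus K_{i-1}|$. Assume inductively that $\Gamma_{t_{i-1}}(A)<0$ for all $A\supsetneq K_{i-1}$, as is true for $i=1$. Then $t_{i-1}<t_i<\infty$ and $\max_A\Gamma_{t_i}(A)=0$. By Lemma 1 (iii), a union of maximizers is a maximizer, so there is a largest one. For $A\supsetneq K_i$ we have $\Gamma_{t_i}(A)-\Gamma_{t_i}(K_i)<0$, which is the next induction hypothesis. We also obtain
$$
G_i(t_i;K_{i-1},A)\le|A\setminus K_{i-1}|\qquad(A\supseteq K_{i-1}), \tag{3}
$$
$$
G_i(t_i;A,K_i)\ge|K_i\setminus A|\qquad(K_{i-1}\subseteq A\subseteq K_i). \tag{4}
$$
The quantity $G_i(t;K_{i-1},A)$ is an increasing function of $v(A)$. Hence each $K_i$ has the form $\{1,\dots,k_i\}$, and slopes of equal size enter together.

**Theorem 1.** *Assume (C1) and (C2). Let $1\le i\le r$, $0<t<t_i$ and $\bar L=p^{o(1)}$. If a procedure uses at most $t\log p$ labels and reports a list $\mathcal L$ of at most $\bar L$ columns, then*
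$$
P\big(J_k\in\mathcal L\text{ for some }k\notin K_{i-1}\big)\to0 .
$$
*This holds even if the procedure knows $s$ and $b_0,\dots,b_s$, and is told $(J_k)_{k\in K_{i-1}}$ after its last label.*

(The proof is in the Appendix.) Below its threshold, a variable cannot even be placed on a short list. This also bounds the stopping time of every fixed-size confidence ellipsoid.

**Corollary 1.** *Assume (C1) and (C2), and let $0<d<|b_s|$ and $0<t<\tau$. If a procedure stops after $N$ labels and reports an ellipsoid $R_N$ with longest axis at most $2d$, then $P(N\le t\log p,\ \beta_0\in R_N)\to0$.*

**Proof of Corollary 1.** List the columns whose coordinate at the center of $R_N$ is at least $|b_s|-d$ in absolute value. If $\beta_0\in R_N$, this list contains $J_s$ and has at most $s+d^2/(|b_s|-d)^2$ members. Report the empty list if it is longer or if the procedure has not stopped within $t\log p$ labels. Now apply Theorem 1 with $i=r$. ∎

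## 3 Subject selection, variable selection and stopping

Our procedure maintains a selected set $\hat S_n$ of columns and a fitted parameter $\hat\theta_n$, starting from $\hat S_0=\emptyset$ and $\hat\theta_0=0$.

### 3.1 Subject selection strategy

Divide the pool into consecutive batches of size $g$, where $g\to\infty$, $g\le\log p$ and $g\log p=o(T)$. At stage $n$, label the subject in the $n$th batch whose fitted probability under $(\hat S_{n-1},\hat\theta_{n-1})$ is closest to $1/2$. Ties go to the first subject, so sampling is random until a variable has been selected.

### 3.2 Variable selection and stopping criterion

Let $M=\lceil\log p\rceil$. For a set $S$ of columns, let $\Theta_S$ consist of all $\theta=(a_0,(a_j)_{j\in S},v)$ such that
$$
a_0,a_j\in M^{-1}\mathbb Z,\qquad 0\le v\in M^{-2}\mathbb Z,\qquad a_0^2+\sum_{j\in S}a_j^2+v\le M^2 .
$$
The model $(S,\theta)$ gives probability $\mu_v(a_0+\sum_{j\in S}a_jx_j)$ to the label 1. The parameter $v$ accounts for effective variables that are still missing.

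Let $L_n(S,\theta)$ be the likelihood of the first $n$ labels. We choose $(\hat S_n,\hat\theta_n)$ to maximize
$$
\log L_n(S,\theta)-\lambda|S|,\qquad \lambda=\log p+\sqrt{\log p}, \tag{5}
$$
over $S\supseteq\hat S_{n-1}$ and $\theta\in\Theta_S$, breaking ties in a fixed order. To first order, this is the penalty of Foster and George (1994).

Let $\hat v_n$ be the last component of $\hat\theta_n$, and let $\hat\beta_n$ be the fitted coefficient vector with zeros outside $\hat S_n$. The stopping time is
$$
N_d=\inf\{n:\hat S_n\ne\emptyset\text{ and }\hat v_n\le d^2\},
$$
or the last stage if the batches run out first.

**Theorem 2.** *Assume (C1) and (C2).*

*(i) Let $0\le i\le r$, $t_i<t<t_{i+1}$ and $n=\lfloor t\log p\rfloor$. If the procedure is run for $n$ stages, then $P(\hat S_n=J(K_i))\to1$. For $i\ge1$, the fitted intercept and slopes converge in probability to $b_0$ and $(b_k)_{k\in K_i}$.*

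*(ii) If $0<d<|b_s|$, then $P(\hat S_{N_d}=J([s]))\to1$. Moreover, $N_d/\log p\to\tau$ and $\|\hat\beta_{N_d}-\beta_0\|\to0$ in probability.*

(The proof is in the Appendix.) A single procedure thus attains every threshold in Theorem 1. It uses neither $s$ nor the coefficients, except that stopping requires $d<|b_s|$. By (ii), the ball of radius $d$ about $\hat\beta_{N_d}$ attains the bound of Corollary 1. No D-criterion is needed to reach these limits.

### 3.3 Label budget and area under the ROC curve

The AUC of a score $\varphi:R^p\to R$ is the probability that a new subject of class 1 scores higher than an independent new subject of class 0, with ties counted as one half. It is computed given $J$ and the training data. Let $\mathrm{AUC}_i$ be the AUC of $\sum_{k\in K_i}b_kx_{J_k}$. Then $\mathrm{AUC}_0=1/2$, and $\mathrm{AUC}_r$ is the largest possible AUC.

**Corollary 2.** *Assume (C1) and (C2). Let $0\le i\le r$, $t_i<t<t_{i+1}$ and $\varepsilon>0$. Every score $\varphi$, linear or not, built by a procedure from at most $t\log p$ labels satisfies*
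$$
P\big(\mathrm{AUC}(\varphi)>\mathrm{AUC}_i+\varepsilon\big)\to0 .
$$
*The AUC of the linear score fitted by (5) at stage $\lfloor t\log p\rfloor$ converges in probability to $\mathrm{AUC}_i$.*

(The proof is in the Appendix.) Labels obtained between two thresholds do not raise the limiting AUC until the next threshold is passed.

## 4 Comparisons and examples

### 4.1 Comparison with random sampling

Put
$$
\tau_0=\max_{A\subsetneq[s]}\frac{s-|A|}{I_\emptyset(A,[s])}.
$$
With $t\log p$ randomly sampled subjects, the best probability of recovering $J([s])$ tends to 1 if $t>\tau_0$ and to 0 if $t<\tau_0$. This follows from Theorems 1 and 2 of Scarlett and Cevher (2017) and the law of large numbers.

**Proposition 1.** *The constants $\tau$ and $\tau_0$ have the following properties.*

*(i) $\tau\le\tau_0$, with equality if and only if $r=1$. In particular, equality holds if $|b_1|=\dots=|b_s|$.*

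*(ii) Let $s\ge2$, and let $b_s\to0$ with the other coefficients fixed. Then*
$$
\tau\sim\frac8{b_s^2},\qquad \tau_0\sim\frac{2}{b_s^2\,E\dot\mu\big(b_0+\sqrt{v([s-1])}\,Z\big)} .
$$

*(iii) Let $b_0\to-\infty$ with the slopes fixed, and let $\pi_1=\mu_{v([s])}(b_0)$ be the proportion of class 1. Then*
$$
\tau\sim\frac{2}{\pi_1b_1^2},\qquad \tau_0\sim\frac{2}{\pi_1b_s^2}.
$$

(The proof is in the Appendix.) The expectation in (ii) is at most $1/(\sqrt{2\pi}|b_1|)$, so the saving $\tau_0/\tau$ can be arbitrarily large. Part (iii) concerns strong class imbalance, as in the fraud data of Wang, Kwon and Chang. Subject selection cannot remove the factor $1/\pi_1$, but it pays this factor only until the first group is found.

### 4.2 The size of the pool

The upper bound on $T$ in (C2) cannot be relaxed to $\log T=O(p^\gamma)$ for any $\gamma>0$. To see this, let $s=1$, let the coefficients be known, and take $T=\lceil\exp(p^\gamma)\rceil$ and $0<\gamma'<\min(\gamma,1)$.

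First label $\lceil t\log p\rceil$ random subjects, where $t>(1-\gamma')\tau$. Keep each column whose likelihood ratio against the marginal law of the labels exceeds $p^{1-\gamma'}$. By the law of large numbers and Markov's inequality, with probability tending to one the true column is kept and at most $p^{\gamma'}\log p$ columns are kept.

Next, number the kept columns in binary. For each digit, label a new subject whose kept covariates all exceed $\sqrt{\log p}$ in absolute value, with signs given by that digit. A subject qualifies with probability at least $\exp(-p^{\gamma'}\log^2p)$, so with probability tending to one the pool supplies all these subjects. Each label reveals one digit of the true column, with error probability at most $\exp(|b_0|-|b_1|\sqrt{\log p})$.

The total cost is at most $(t+\gamma'/\log2+o(1))\log p$. Since $\tau>1/\log2$, the constant can be made smaller than $\tau$.

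## 5 Conclusion

For a sparse logistic model with a Gaussian pool satisfying (C1) and (C2), we have found the first-order label cost of each effective variable, of a fixed-size confidence ellipsoid, and of each attainable level of AUC. The results support the idea of Wang, Kwon and Chang of feeding the selected model back into uncertainty sampling. With the selection rule (5) and target probability $1/2$, no other procedure does better to first order.

The analysis requires fixed sparsity and independent normal covariates. The maximization in (5) is exhaustive, and we make no claim about computational efficiency or about moderate $p$. Correlated covariates, growing $s$, and the exact thresholds for pools of size $\exp(p^\gamma)$ are not treated here.

## Appendix A

### Proof of Lemma 1

Let $w_v=\dot\mu_v^2/\{\mu_v(1-\mu_v)\}$. Jensen's inequality gives $\dot\mu_v\le\mu_v(1-\mu_v)$, so $0<w_v\le\mu_v(1-\mu_v)\le1/4$.

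Put $V=v(K^c)$ and let $B_x$ be a standard Brownian motion. The process $\mu_{V-x}(c+B_x)$, $0\le x\le V$, is a martingale, and $h''(q)=-1/\{q(1-q)\}$. Itô's formula gives
$$
I_K(A,A';c)=\frac12\int_{v(A\setminus K)}^{v(A'\setminus K)}E\,w_{V-x}(c+\sqrt xZ)\,dx . \tag{6}
$$
The stochastic integral has mean zero because $h'(\mu_v)\dot\mu_v$ is bounded.

We show that the even function $w_v$ is strictly decreasing on $(0,\infty)$. Write $F=\mu_v$ and $f=F'$. Then $f$ is the density of the sum of a logistic variable and an independent $N(0,v)$ variable, so it is log-concave. The logistic law is a scale mixture of centered normal laws (Andrews and Mallows, 1974). Hence so is $f$, and $\log f(x)$ is a decreasing convex function of $x^2$.

Fix $u>0$, and put $\psi=-f'(u)/f(u)>0$ and $a=\sqrt{u\psi}$. The two tangent inequalities are
$$
f(u)\exp\{-\psi(x^2-u^2)/(2u)\}\le f(x)\le f(u)\exp\{\psi(u-x)\}.
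$$
Integrate the first over $(u,\infty)$ and the second over $(0,u)$. With $\bar a=E(Z\mid Z>a)$, which is the normal hazard rate at $a$, this gives
$$
R:=\frac{f(u)}{\psi\{1-F(u)\}}\le\frac{\bar a}{a},\qquad \kappa:=\frac{F(u)-1/2}{1-F(u)}\le R\,(e^{a^2}-1).
$$
Differentiation gives
$$
(\log w_v)'(u)=-2\psi+\frac{f(u)\{2F(u)-1\}}{F(u)\{1-F(u)\}}=\frac{2\psi}{1+2\kappa}\{\kappa(R-2)-1\}.
$$
This is negative if $R\le2$. Suppose $R>2$. We have $\bar a>a$ and $1-\bar a(\bar a-a)=\mathrm{Var}(Z\mid Z>a)>0$, so $\bar a(\bar a-2a)<1-a^2$. Therefore
$$
\kappa(R-2)\le(e^{a^2}-1)\frac{\bar a(\bar a-2a)}{a^2}<\frac{(e^{a^2}-1)(1-a^2)}{a^2}\le1,
$$
where the last step uses $e^x(1-x)\le1$. The derivative is again negative.

The upper level sets of $w_v$ are thus symmetric intervals, and shifting a bounded symmetric interval strictly lowers its centered normal probability. With (6), this proves (i).

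Part (ii) follows from (i) and the identity
$$
I_K(A,A';c)=E\,I_{K'}\big(A,A';c+\sqrt{v(K'\setminus K)}\,Z\big).
$$

For (iii), let $D=B'\setminus B$, and let $Z_k$, $k\notin K$, be the independent normal covariates. By independence, the left side is the mutual information of $Z_D$ and $(y,Z_{(B\cap B')\setminus K})$. The right side is that of $Z_D$ and $(y,Z_{B\setminus K})$, which is at least as large. ∎

### A comparison lemma

Let $z_{uk}=X_{i_uJ_k}$ be the effective covariates of the $u$th labeled subject. For $A\subseteq[s]$, put
$$
q_u^A(1)=1-q_u^A(0)=\mu_{v(A^c)}\Big(b_0+\sum_{k\in A}b_kz_{uk}\Big),\qquad \ell_n(A)=\prod_{u\le n}q_u^A(y_u).
$$
Regard these as functions of $(z,y)$. Integrating $\ell_n([s])$ over the columns of $z$ outside $A$, with respect to standard normal measure, gives $\ell_n(A)$.

Fix $0<\eta<1$. For $K\subsetneq[s]$, define the event
$$
U_n(K)=\big\{\ell_n(A)\le p^{|A\setminus K|-\eta}\,\ell_n(K)\text{ for all }A\supsetneq K\big\}.
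$$
The event $U_0(K)$ always holds.

In a *$K$-experiment*, the values $(z_{uk})_{k\in K}$ are arbitrary functions of $y_1,\dots,y_{u-1}$, the other $z_{uk}$ are new independent $N(0,1)$ variables, and $y_u$ follows (1). Let $Q_K(\mathcal E)$ be the supremum of the probability of $\mathcal E$ over all $K$-experiments. The next lemma says that, while $U_{n-1}(K)$ holds, an event that is rare in every $K$-experiment is also rare under selection from the pool.

**Lemma 2.** *Assume (C1). Let $1\le n\le T$, $m=\lceil\log\{sp(2T)^n\}\rceil$ and $\epsilon_p=2(1+ms)^sp^{-\eta}$. For $p$ large enough in terms of $s$, every nonrandomized procedure satisfies the following.*

*(i) For every event $\mathcal E$ defined by $(z_u,y_u)_{u\le n}$,*
$$
P(\mathcal E\cap U_{n-1}(K))\le e\,Q_K(\mathcal E)+2e\,\epsilon_p .
$$

*(ii) If a list $\mathcal L$ of at most $\bar L$ columns is determined by $X$, $y_1,\dots,y_n$ and $(J_k)_{k\in K}$, then*
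$$
P\big(U_{n-1}(K)\cap\{J_k\in\mathcal L\text{ for some }k\notin K\}\big)\le2es\bar L\epsilon_p .
$$

**Proof.** Condition throughout on $(J_k)_{k\in K}$ and on these columns of $X$. Let $\mathcal J$ be the set of possible values of $(J_k)_{k\notin K}$. For large $p$, $|\mathcal J|\ge p^{s-|K|}/2$.

A *transcript* $\omega$ consists of $n$ distinct subjects in order, together with $n$ labels. There are at most $(2T)^n$ transcripts. A transcript and a tuple $j\in\mathcal J$ pick out an array $(z,y)$. Let $f_\omega(j)$ be the value of $\ell_n([s])1_{\mathcal E\cap U_{n-1}(K)}$ at this array, and put
$$
F_\omega=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}f_\omega(j),\qquad \bar f_\omega=Ef_\omega(j).
$$
Let $\ell_\omega>0$ be the value of $\ell_{n-1}(K)$. Under our conditioning, $\bar f_\omega$ and $\ell_\omega$ are constants that do not depend on $j$.

Let $D\subseteq K^c$ be nonempty. Keep only the constraint for $A=K\cup D$ in $U_{n-1}(K)$, integrate out the remaining columns, and use $\ell_n(A)\le\ell_{n-1}(A)$. This gives
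$$
E\{f_\omega(j)\mid\text{columns }j_k,\ k\in D\}\le p^{|D|-\eta}\ell_\omega . \tag{7}
$$

We bound $EF_\omega^m$ by the counting method of Janson, Oleszkiewicz and Ruciński (2004). Expand the power as an average over $m$ tuples. Fix the first $m-1$ tuples and condition on the set $C$ of columns that they use, where $|C|\le ms$. Classify the last tuple $j$ by $D=\{k:j_k\in C\}$.

If $D=\emptyset$, the conditional mean of $f_\omega(j)$ is $\bar f_\omega$. A given nonempty $D$ arises from at most $(ms)^{|D|}p^{s-|K|-|D|}$ tuples, and (7) applies to each. The conditional mean of the average over the last tuple is therefore at most
$$
\bar f_\omega+2p^{-\eta}\ell_\omega\sum_{D\ne\emptyset}(ms)^{|D|}\le\bar f_\omega+\epsilon_p\ell_\omega .
$$
Repeating this step gives $EF_\omega^m\le(\bar f_\omega+\epsilon_p\ell_\omega)^m$. Hence $\Xi=\max_\omega F_\omega/(\bar f_\omega+\epsilon_p\ell_\omega)$ satisfies $E\Xi\le(2T)^{n/m}\le e$.

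For $y\in\{0,1\}^n$, let $\omega(y)$ be the transcript that the procedure produces from $X$ when it receives the labels $y$. For each fixed $X$, its $u$th subject depends only on $y_1,\dots,y_{u-1}$. Consequently
$$
\sum_y\bar f_{\omega(y)}\le Q_K(\mathcal E),\qquad \sum_y\ell_{\omega(y)}=2 .
$$
It follows that
$$
P(\mathcal E\cap U_{n-1}(K)\mid X)=\sum_yF_{\omega(y)}\le\Xi\,\{Q_K(\mathcal E)+2\epsilon_p\}.
$$
Taking expectations proves (i).

For (ii), let $\mathcal E$ be the sure event. For $k\notin K$ and a column $c$, let $F_{\omega,k,c}$ be the part of $F_\omega$ coming from tuples with $j_k=c$. Repeat the moment calculation with $c$ added to $C$, which still has at most $ms$ members. Now $D$ is never empty, so $EF_{\omega,k,c}^m\le(\epsilon_p\ell_\omega)^m$. There are at most $sp(2T)^n$ triples $(\omega,k,c)$, so $\Xi'=\max F_{\omega,k,c}/(\epsilon_p\ell_\omega)$ has mean at most $e$. Given $X$, the probability in (ii) is at most
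$$
\sum_y\sum_{k\notin K}\sum_{c\in\mathcal L}F_{\omega(y),k,c}\le2s\bar L\epsilon_p\,\Xi' . \qquad ∎
$$

### Proof of Theorem 1

The bounds below are uniform over procedures, so we may condition on any internal randomization. Write $t=(1-\varepsilon)t_i$, and put
$$
\eta=\varepsilon/2,\qquad\delta=\varepsilon/(4s),\qquad n_l=\lfloor(1-\varepsilon)t_l\log p\rfloor .
$$
By adding labels that are then ignored, we may assume that the procedure uses exactly $n_i$ labels. By (C2), $\epsilon_p\le p^{-\eta+o(1)}$ uniformly in $n\le n_i$. Write $\Lambda_n(A,A')=\log\{\ell_n(A')/\ell_n(A)\}$.

*Step 1: the rate at which information accumulates.* Let $K\subsetneq[s]$ and $K\subseteq A\subseteq A'$. In a $K$-experiment, an increment $\Delta$ of $\Lambda_n(A,A')$ has conditional mean $I_K(A,A';c)$, where $c$ is the current offset. This mean is at most $I_K(A,A')$, by Lemma 1 (i) if $K\ne\emptyset$ and because $c=b_0$ if $K=\emptyset$. Conditionally on the past, we also have $Ee^{-\Delta}=1$ and
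$$
Ee^{\Delta}=E\sum_y\frac{q^{A'}(y)^2}{q^A(y)}\le E\sum_y\frac{q^{A'}(y)}{q^A(y)}=2 .
$$
Thus $Ee^{|\Delta|}\le3$, and $Ee^{\xi\Delta}\le\exp\{\xi I_K(A,A')+3\xi^2\}$ for $0<\xi\le1$.

Take $\xi=\min\{1,\delta/(6t)\}$. For $0\le n'<n\le n_i$, Chernoff's bound shows that
$$
\Lambda_n(A,A')-\Lambda_{n'}(A,A')\le(n-n')I_K(A,A')+\delta\log p \tag{8}
$$
fails with probability at most $p^{-\xi\delta/2}$ in every $K$-experiment.

There are $O(\log^2p)$ choices of $(n',n,K,A,A')$. By Lemma 2 (i), with probability tending to one the actual procedure has the following property: for all these choices, $U_{n-1}(K)$ implies (8). We work on this event.

*Step 2: no group emerges early.* We claim that $U_n(K_{l-1})$ holds for all $1\le l\le i$ and $n\le n_l$. We use induction on $l$ and, for each $l$, on $n$. The case $n=0$ is trivial.

Suppose that $U_{n-1}(K_{l-1})$ holds, where $n\le n_l$, and let $A\supsetneq K_{l-1}$. Split $(0,n]$ into the pieces $(n_{a-1},n_a]\cap(0,n]$, $a\le l$. On each nonempty piece, (8) applies with $K=K_{a-1}$ to the pair $(K_{l-1},A)$. This follows from the outer induction hypothesis if $a<l$, and from the inner one if $a=l$. Summing and using (3), we obtain
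$$
\begin{aligned}
\Lambda_n(K_{l-1},A)&\le\sum_{a\le l}(n_a-n_{a-1})I_{K_{a-1}}(K_{l-1},A)+s\delta\log p\\
&\le(1-\varepsilon)|A\setminus K_{l-1}|\log p+\tfrac{\varepsilon}{4}\log p+s\\
&\le(|A\setminus K_{l-1}|-\eta)\log p
\end{aligned}
$$
for large $p$. So $U_n(K_{l-1})$ holds, and the claim follows.

In particular, $P(U_{n_i-1}(K_{i-1}))\to1$. Since $\bar L\epsilon_p\to0$, Lemma 2 (ii) completes the proof. ∎

### Proof of Theorem 2

Condition on $J$ and name the effective columns $1,\dots,s$. We consider the stages $n\le\bar n=\lceil C\log p\rceil$, where $C>2\tau$ is an arbitrary constant. The *restricted run* is the same procedure with the maximization (5) confined to subsets of $[s]$.

*Step 1: no ineffective variable is selected.* The restricted run is independent of the ineffective columns. Let $A\subseteq[s]$, let $D$ be a nonempty set of ineffective columns, and let $\theta\in\Theta_{A\cup D}$. Form $\theta'\in\Theta_A$ by deleting the slopes in $D$ and adding their sum of squares to $v$. Given the restricted run, the likelihood $L_n(A\cup D,\theta)$ of its subjects has mean $L_n(A,\theta')$. By Markov's inequality, the probability that $L_n(A\cup D,\theta)\ge e^{\lambda|D|}L_n(A,\theta')$ for some $n,A,D,\theta$ is at most
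$$
\bar n\,2^s(M^4+1)(2M^2+1)^{s+1}\sum_{a\ge1}\big\{(2M^2+1)e^{-\sqrt{\log p}}\big\}^a\to0 .
$$
Outside this event the two runs coincide, so it suffices to study the restricted run.

*Step 2: the maximized likelihood.* Let $\mathcal F_n$ be generated by the first $n$ batches and $y_1,\dots,y_n$. Given $\mathcal F_{u-1}$, the coordinates of $z_u$ outside $\hat S_{u-1}$ play no part in the choice of subject. They are therefore independent $N(0,1)$ variables, independent of the other coordinates.

Fix $A\subseteq[s]$ and let $\chi_u=1\{\hat S_{u-1}\subseteq A\}$, which is nonincreasing in $u$. When $\chi_u=1$, the law of $y_u$ given $\mathcal F_{u-1}$ and $(z_{uk})_{k\in A}$ is $q_u^A$. For $\theta\in\Theta_A$, let $q_u^\theta$ be the label distribution under $(A,\theta)$. Then
$$
R_n(\theta)=\prod_{u\le n}\{q_u^\theta(y_u)/q_u^A(y_u)\}^{\chi_u/2}
$$
is a nonnegative supermartingale. Since $|\Theta_A|=O(M^{2s+6})$, the maximal inequality shows that, with probability tending to one, $R_n(\theta)^2\le e^{\sqrt{\log p}}$ for all $n$ and $\theta$.

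For a lower bound, let $\theta^A=(b_0,(b_k)_{k\in A},v(A^c))$, and take a point of $\Theta_A$ within $1/M$ of $\theta^A$ in each coordinate. Because $|\dot\mu|,|\ddot\mu|\le\min(\mu,1-\mu)$, the functions $\log\mu_v(x)$ and $\log\{1-\mu_v(x)\}$ are 1-Lipschitz in each of $x$ and $v$. With probability tending to one, all the $O(\log^2p)$ effective entries of the first $\bar n$ batches are at most $\log\log p$ in absolute value. The log-likelihood of the chosen point is then within $O(\log\log p)$ of $\log\ell_n(A)$. Hence, with probability tending to one,
$$
\Big|\max_{\theta\in\Theta_A}\log L_n(A,\theta)-\log\ell_n(A)\Big|\le\sqrt{\log p}\qquad(n\le\bar n,\ \hat S_{n-1}\subseteq A\subseteq[s]). \tag{9}
$$

*Step 3: consistency.* Let $n_*=\lfloor\log p\rfloor$. For $n\le n_*$, the empty model with $\theta=0$ has criterion $-n\log2>-\lambda$. So $\hat S_n=\emptyset$, and the first $n_*$ subjects are a random sample.

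Let $A\ne\emptyset$. Let $\rho(\theta)$ be the mean of $\sum_y\{q^\theta(y)q^A(y)\}^{1/2}$ over standard normal covariates. Then $ER_{n_*}(\theta)=\rho(\theta)^{n_*}$, so
$$
P\Big(\sup_{n\ge n_*}R_n(\theta)\ge e^{-\sqrt{\log p}/2}\Big)\le e^{\sqrt{\log p}/2}\rho(\theta)^{n_*}.
$$
If $\hat S_n=A$, then (9) gives $R_n(\hat\theta_n)\ge e^{-\sqrt{\log p}/2}$. A union bound over $\Theta_A$ shows that $\rho(\hat\theta_n)\to1$ in probability, uniformly over these $n$.

We next check that $\rho(\theta)\to1$ forces $\theta\to\theta^A$. Let $W$ be a standard logistic variable independent of $Z$. For $0\le\alpha\le1$, let $\Psi_\alpha$ be the distribution function of $\alpha W+\sqrt{1-\alpha^2}Z$. Then $\mu_v(x)=\Psi_\alpha(\alpha x)$ with $\alpha=(1+v)^{-1/2}$. Let $\alpha_*$ correspond to $v(A^c)$.

Any sequence with $\rho(\theta)\to1$ has a subsequence along which $\alpha\to\alpha_\infty\in[0,1]$ and the fitted probabilities converge almost everywhere to the true ones. Since $\Psi_\alpha\to\Psi_{\alpha_\infty}$ uniformly,
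$$
\alpha\Big(a_0+\sum_{k\in A}a_kx_k\Big)\to\Psi_{\alpha_\infty}^{-1}\circ\Psi_{\alpha_*}\Big(\alpha_*\big(b_0+\sum_{k\in A}b_kx_k\big)\Big)\quad\text{for almost every }x.
$$
A finite limit of affine functions is affine. So $\Psi_{\alpha_\infty}$ and $\Psi_{\alpha_*}$ differ only in location and scale. The excess kurtosis of $\Psi_\alpha$ is $6/5$ times the square of the share of its variance due to $W$, and this is strictly increasing in $\alpha$. Hence $\alpha_\infty=\alpha_*$, and the display gives $\theta\to\theta^A$. We conclude that
$$
\max\{\|\hat\theta_n-\theta^{\hat S_n}\|:n\le\bar n,\ \hat S_n\ne\emptyset\}\to0\quad\text{in probability}, \tag{10}
$$
where an empty maximum is zero.

*Step 4: the information collected.* Suppose that $\hat S_{u-1}=K\ne\emptyset$ and that $\hat\theta_{u-1}$ is within $\zeta$ of $\theta^K$, for a small $\zeta$. Decompose $(z_{uk})_{k\in K}$ along the fitted slope vector and its orthogonal complement. The orthogonal part is standard normal. The parallel part is the closest of $g$ independent normal variables to a bounded target. Hence the chosen vector is bounded in probability and its fitted linear predictor tends to zero. The true offset $c_u=b_0+\sum_{k\in K}b_kz_{uk}$ therefore tends to zero in conditional probability, uniformly, as $\zeta\to0$ and $g\to\infty$. If $K=\emptyset$, then $c_u=b_0$.

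For $A\supseteq K$, the variable $-\log q_u^A(y_u)$ has conditional mean $E\{H_K(A;c_u)\mid\mathcal F_{u-1}\}$ and conditional second moment at most 2. The function $H_K(A;\cdot)$ is bounded and continuous. Doob's inequality, together with (9) and (10), gives
$$
\max_{\theta\in\Theta_A}\log L_n(A,\theta)=-\sum_{u\le n}H_{\hat S_{u-1}}(A)+o_P(\log p), \tag{11}
$$
uniformly over $n\le\bar n$ and $\hat S_{n-1}\subseteq A\subseteq[s]$.

*Step 5: each group is found on time.* Fix $0<\varepsilon<1$, and now put $n_l=\lceil(1+\varepsilon)t_l\log p\rceil$. We show by induction on $l$ that $\hat S_{n_l}\supseteq K_l$ with probability tending to one. The case $l=0$ is trivial.

Suppose that the earlier inclusions hold but $A=\hat S_{n_l}$ does not contain $K_l$. For $n_{a-1}<u\le n_a$ with $a\le l$, we have $K_{a-1}\subseteq\hat S_{u-1}\subseteq A$. Lemma 1 (ii) and (iii) give
$$
I_{\hat S_{u-1}}(A,A\cup K_l)\ge I_{K_{a-1}}(A,A\cup K_l)\ge I_{K_{a-1}}(A\cap K_l,K_l).
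$$
Sum over $u$ and apply (4) and (11). At stage $n_l$, passing from $A$ to $A\cup K_l$ raises the maximized log-likelihood by at least
$$
(1+\varepsilon)|K_l\setminus A|\log p-o_P(\log p).
$$
With probability tending to one this exceeds the added penalty $\lambda|K_l\setminus A|$, which contradicts the choice of $A$.

For $t>t_i$, Steps 1 and 5 give $K_i\subseteq\hat S_{\lfloor t\log p\rfloor}\subseteq[s]$ with probability tending to one. If $i<r$ and $t<t_{i+1}$, apply Theorem 1 to the list $\hat S_{\lfloor t\log p\rfloor}$, emptied when it has more than $s$ members. This excludes the variables outside $K_i$. Together with (10), it proves (i).

For (ii), note that $v(A^c)\ge b_s^2>d^2$ unless $A=[s]$, in which case $v(A^c)=0$. By (10), with probability tending to one, $N_d$ is the first stage at which $\hat S_n=[s]$. The assertions now follow from (i) and (10). ∎

### Proof of Corollary 2

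Let $K=K_i$, and fix the score $\varphi$ and $(J_k)_{k\in K}$. For independent new subjects $x,x'$, put
$$
\psi=1\{\varphi(x)>\varphi(x')\}+\tfrac12 1\{\varphi(x)=\varphi(x')\}.
$$
Let $q_j(x)$ be the probability of class 1 when the remaining effective columns are $j\in\mathcal J$. Its conditional mean $\bar q(x)$, given the coordinates $J(K)$, does not depend on $j$. With $\pi_1=\mu_{v([s])}(b_0)$, the AUC under $j$ satisfies
$$
\pi_1(1-\pi_1)\mathrm{AUC}(\varphi)=E\big[\psi\,\bar q(x)\{1-\bar q(x')\}\big]+E(\psi D_j),
$$
where $D_j=q_j(x)\{1-q_j(x')\}-\bar q(x)\{1-\bar q(x')\}$.

Exchanging $x$ and $x'$ shows that the first term is largest when $\varphi$ orders subjects as $\bar q$ does. Its value is then $\pi_1(1-\pi_1)\mathrm{AUC}_i$. This proves the bound for $i=r$, where $D_j=0$.

For $i<r$, call $j$ *favorable* if $E(\psi D_j)>\varepsilon'=\pi_1(1-\pi_1)\varepsilon$. If two tuples have no column in common, their functions $D_j$ are conditionally independent and centered given the coordinates $J(K)$ of $x$ and $x'$. They are therefore orthogonal. Since $|\psi|,|D_j|\le1$, Bessel's inequality shows that a family of pairwise disjoint favorable tuples has at most $1/\varepsilon'^2$ members.

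Let $\mathcal L$ be the set of columns in a maximal such family, chosen greedily in a fixed order. It has at most $s/\varepsilon'^2$ members and meets every favorable tuple. By Theorem 1 with index $i+1$, the true tuple is favorable with probability tending to zero. This proves the bound.

For attainment with $i\ge1$, use Theorem 2 (i) and the continuity of the AUC of a linear score at a nonzero slope vector. For $i=0$, the fitted score is constant with probability tending to one. ∎

### Proof of Proposition 1

(i) If $r=1$, then $\tau=s/I_\emptyset(\emptyset,[s])\le\tau_0$, and (4) gives $\tau\ge\tau_0$. If $r\ge2$, Lemma 1 (ii) gives
$$
s-|K_{r-1}|=G_r(\tau;K_{r-1},[s])>\tau I_\emptyset(K_{r-1},[s]),
$$
so $\tau<\tau_0$. If all slopes have the same size, they enter together and $r=1$.

(ii) By (4), (6) and $w_v\le1/4$, we have $1\le G_r(\tau;[s-1],[s])\le\tau b_s^2/8$. Thus $\tau\to\infty$. If $k<s$ and $k\notin K_{i-1}$, then (3) and Lemma 1 give $t_iI_\emptyset(\emptyset,\{k\})\le1$, so $t_i$ stays bounded. For small $b_s$, therefore, $K_{r-1}=[s-1]$ and $t_{r-1}=O(1)$. The equation defining $\tau$ becomes
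$$
1=O(b_s^2)+(\tau-t_{r-1})\{\log2-Eh(\mu(b_sZ))\}.
$$
The expression in braces is asymptotic to $b_s^2/8$, which gives the formula for $\tau$. In the maximum defining $\tau_0$, every term with $A\ne[s-1]$ stays bounded. The remaining term is evaluated by (6), using $w_0=\dot\mu$.

(iii) We have $w_v(u)\le\mu_v(u)\le e^{u+v/2}$, and the three are asymptotically equal as $u\to-\infty$. Dominated convergence in (6) gives
$$
I_\emptyset(A,A')\sim\tfrac12\pi_1v(A'\setminus A)\qquad(A\subsetneq A').
$$
Hence $\tau_0\sim2/(\pi_1b_s^2)$, and
$$
t_1=\min_{A\ne\emptyset}\frac{|A|}{I_\emptyset(\emptyset,A)}\sim\frac{2}{\pi_1b_1^2}.
$$
For $i\ge2$, (3) gives $t_i-t_{i-1}\le s/I_{K_{i-1}}(K_{i-1},[s])$. This is bounded uniformly in $b_0$, because $I_K$ does not involve $b_0$ when $K\ne\emptyset$. So $\tau=t_1+O(1)$. ∎
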